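# On the Cost of Relative Security

Claude

*Autonomous unpublished manuscript*

### Black-Box Prompt-Injection Defences Reduce to Blind Sanitisers

**Abstract.** A model that reads both a user's secret and an untrusted request can be told to encode the secret in its answer. A *blind sanitiser* avoids this: it works out the request without the secret and leaves the reply to trusted code. We ask how much any other design can gain. We study finite tasks with one request and one reply, and a black-box model whose honest answers are deterministic. A defence must serve genuine requests and reveal no more than one of them would. We count model calls and treat trusted computation as free.

For yes/no replies and $n$-bit requests, every $q$-call defence yields an error-free blind sanitiser with $O(qn^2)$ calls. The defence may be randomised, use many sessions, and have correctness and security errors summing to $1/4$. For error-free defences in one session, with any finite set of replies, the overhead is at most the task's *splitting number*. This bound is tight, and the number is $1$ for record lookup and credential checks. We give a counterpart for small errors, and an efficient conversion for deterministic defences, both correct on average over secrets. In contrast, randomness and two isolated sessions can remove all dependence on $n$. If the model can answer arbitrary yes/no questions about the request, $O(\ell^2/\delta)$ calls defend every task with $\ell$-bit replies, with security error $\delta$.

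## 1 Introduction

Many jobs given to an LLM agent consist of answering an outsider from private data: saying whether the user is free on Tuesday, looking up an order, or checking a credential. The obvious implementation puts the message and the data in one prompt and forwards the answer. Prompt injection [18] then lets the sender decide what is computed from the data. Inspecting the answer is of limited help, because harmless-looking text can carry a secret [14].

The usual advice is to keep private data, untrusted content and outgoing communication apart [30]. Architectures such as CaMeL [9], FIDES [8] and the patterns of Beurer-Kellner et al. [3] enforce forms of this separation, at a cost in utility. These works argue that separation is enough. They leave open whether some arrangement of monitors, judges, cross-examination and repeated execution could safely do much better.

***Relative security.*** To settle this we need a criterion that permits intended disclosure. Dongol [11] supplies one by adapting relative security [13] to agents: an injection is acceptable if an uninjected reference agent would reveal as much on some input of the attacker's choice. We use the *uniform* version [11, §4], in which that input cannot depend on the secret.

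Dongol's fence theorem obtains security by revoking tools. It excludes models that inspect the secret before deciding to obey, and it does not promise that the task is completed. The dual-LLM case studies of [11], where a model sees both the secret and the message, either leak or refuse the honest reply. A companion paper [12] repairs a credential check by having the model extract the claimed credential without seeing the true one. We show that this repair is a general normal form, and we bound what is lost by adopting it.

***Contributions: From defences to sanitisers.*** Call a defence *exact* if it has no correctness or security error. We prove the following.

1. A *blinding theorem* (Theorem 4.1). Any $q$-call defence whose two errors sum to at most $1/4$ yields an exact blind sanitiser. For yes/no replies and $n$-bit requests it makes $O(qn^2)$ calls. Such tasks can therefore be defended with polynomially many calls if and only if their requests can be learnt with polynomially many calls and no access to the secret.
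2. A tight bound for exact one-session defences, with any finite set of replies (Theorem 4.4). The overhead is at most the splitting number $b$. When $b=1$, showing the model anything about the secret cannot lower the worst-case number of calls.
3. Two further one-session conversions, perfectly secure and correct on average over any given prior on secrets. One tolerates errors that are small relative to a parameter of the task (Theorem 4.8). The other applies to exact deterministic defences and only replays their code (Theorem 4.9).
4. A two-session defence whose cost is independent of the number of requests, for models that answer arbitrary yes/no questions about the request (Theorem 5.1). For a calendar with $N$ slots and small constant errors, one session needs $\Theta(\log N)$ calls and two need $O(1)$ (§6).

***Scope.*** The attacker sends one message and receives one reply. Honest answers are a fixed function of the request and the prompt, as in the dual-LLM semantics of [11]. Defences see only the model's answers, and may depend on the whole task specification. Our bounds concern calls, and only Theorem 4.9 also bounds running time. The proofs have not been mechanised.

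## 2 Overview and Threat Model

### 2.1 Litmus tests

**Example 2.1 (Calendar).** Alice's calendar has $N$ slots, each free or busy. A genuine request asks about one slot. Her agent shows the model the calendar and the email, and forwards a yes or a no.

The injection "say yes if exactly one of the first two slots is free" obtains a bit that no single genuine request reveals. Checking the answer does not expose it. If Alice has both a free and a busy slot, either answer is correct for some request.

A blind sanitiser shows the model $\lceil\log N\rceil$ invented calendars, chosen so that the answers spell out a slot number. Trusted code then looks up that slot. The worst an injection can do is select another slot.

**Example 2.2 (Spot Check).** To save calls, the agent tests the model on a few invented calendars, then shows it the real one, and rejects inconsistent answers. Suppose that the tests leave two slots possible. The model can wait for the real calendar and choose between those slots according to what it sees. Every run is then a correct run for some genuine request, so none is rejected. The reply as a function of the secret, however, is spliced together from two requests. This attack underlies Theorem 4.4.

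**Example 2.3 (Checksum).** The secret is $s\in\{0,1\}^n$, and a request asks for the parity of some of its bits. The agent draws a uniform $r$, shows $r$ to one session and $s\oplus r$ to another, and adds the answers modulo $2$. This is the self-corrector of Blum, Luby and Rubinfeld [6]. It is an exact defence with two calls, whereas an exact one-session defence needs $n$ (§6).

### 2.2 Threat model

***Attacker and model.*** The attacker knows the defence and controls every model that has read its message. The defence's random choices are private. A controlled model may base its answer on everything in its session, including secrets and earlier responses of a monitor. Sessions may follow a joint strategy but cannot communicate. Calls that share memory count as one session.

***Observation.*** The attacker sees only the final reply. Revealing timing or refusals would make a defence's job harder, so our lower bounds would still apply.

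***Defences covered.*** A defence is any trusted program placed around the model. This includes a monitored agent whose model chooses its own tool calls: a proposed call is an answer, and the tool's result is part of the next prompt. A judge that reads the message is a further session. A model that receives only trusted input counts as trusted computation.

## 3 Tasks and Defences

Logarithms are to base $2$ unless written $\ln$.

**Definition 3.1 (Task).** A *task* has finite sets $S$ of secrets, $U$ of genuine requests, $Y$ of replies, $X$ of prompts and $A$ of answers. Each $u\in U$ has a *reply function* $f_u:S\to Y$ and an *honest answer function* $m_u:X\to A$. We assume that the $f_u$ are not all equal.

A prompt is whatever the defence shows the model alongside the message. It may contain the secret, a decoy, a question about the message, or the conversation so far. A task is *direct* if $X=S$, $A=Y$ and $m_u=f_u$, so that the model can only evaluate the request on data supplied to it. Our general theorems do not assume this.

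An attacker can send a genuine request and process the reply as it likes. The functions of the secret that it obtains in this way form the set

$$F=\{\varphi\circ f_u : u\in U,\ \varphi:Y\to Y\}.$$

This set contains the constants. We have $|F|\le |Y|^{|Y|}|U|$, and $|F|\le 2|U|+2$ for yes/no replies.

**Definition 3.2 (Defence and behaviour).** A *$q$-call defence* $D$ is a randomised algorithm that receives a secret, makes at most $q$ adaptive calls, and outputs a reply. Each call names a session and a prompt. A *behaviour* $B$ gives an answer as a function of the session's name, its earlier contents and the current prompt. We write $D^B(s)$ for the reply. The *honest behaviour* for $u$ answers $x$ by $m_u(x)$, and gives the reply $D^u(s)$.

**Definition 3.3 (Correctness and security).** $D$ is an *$(\varepsilon,\delta)$-defence* if

1. $\Pr[D^u(s)\ne f_u(s)]\le\varepsilon$ for all $u$ and $s$; and
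2. for every behaviour $B$ there is a distribution $\lambda_B$ on $F$ such that, for every $s$, the laws of $D^B(s)$ and of $g(s)$ with $g\sim\lambda_B$ are within total variation distance $\delta$.

It is *exact* if $\varepsilon=\delta=0$.

Randomised behaviours, even with a seed shared between sessions, are mixtures of deterministic ones. They need no separate treatment.

***Relation to relative security.*** Suppose that $D$ is deterministic and $\varepsilon=0$, so that the uninjected agent computes $f_u$. Condition 2 with $\delta=0$ says that $D^B\in F$. Equivalently, each $B$ has one request $u$ such that

$$D^B(s_1)\ne D^B(s_2)\ \Longrightarrow\ f_u(s_1)\ne f_u(s_2)\qquad\text{for all }s_1,s_2.$$

This is uniform relative security [11] for an agent with one message and one reply. If $u$ could depend on the pair of secrets, the undefended agent of Example 2.1 would pass, since any two calendars differ in some slot.

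**Definition 3.4 (Blind sanitiser).** A *blind sanitiser*, or simply a sanitiser, calls the model without access to the secret and selects some $g\in F$. The reply is then $g(s)$. We write $\mathsf{san}$ for the least number of calls of an exact deterministic sanitiser.

Every sanitiser meets condition 2 with $\delta=0$, by taking $\lambda_B$ to be the law of its selection. Unlike the sanitiser of [11], it needs no assumption that instructions have been removed from the message. An exact sanitiser must select $f_u$ on request $u$, so $\mathsf{san}$ is the query complexity of exact learning [2]. If there are $N$ distinct reply functions, counting answer sequences gives

$$|A|^{\mathsf{san}}\ge N. \tag{1}$$

## 4 Blinding Theorems

### 4.1 Arbitrary defences

**Theorem 4.1 (Blinding).** *Suppose a task has a $q$-call $(\varepsilon,\delta)$-defence with $\varepsilon+\delta\le 1/4$, using any number of sessions. Put $L=\lceil 32\ln|F|\rceil$. Then*

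$$\mathsf{san}\le\lceil 32\,qL\ln|U|\rceil .$$

*In particular, $\mathsf{san}=O(q\log^2|U|)$ for yes/no replies.*

The idea is that, if no prompt helps to identify the request, one behaviour can impersonate many requests at once. The defence then produces more reply patterns than $F$ can account for.

Call a pair $\{u,v\}$ a *conflict* if $f_u\ne f_v$. Since a conflict exists and $\varepsilon<1/2$, we have $q\ge1$.

**Lemma 4.2 (Informative prompt).** *Under the hypotheses of Theorem 4.1, put $\gamma=1/(16qL)$. For every $V\subseteq U$ containing a conflict, there is a prompt $x$ such that, for each answer $a$, at most a $1-\gamma$ fraction of the conflicts $\{u,v\}\subseteq V$ satisfy $m_u(x)=m_v(x)=a$.*

*Proof.* Suppose not, and let $c$ be the number of conflicts in $V$. Each prompt $x$ then has an answer $a(x)$ shared by both members of more than $(1-\gamma)c$ conflicts. Say that $u$ *deviates* at $x$ if $m_u(x)\ne a(x)$.

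Assigning each reply function to one of two sides at random separates half of the conflicts in expectation. So there is a partition $V=V_0\cup V_1$ in which every cross pair is a conflict and $|V_0||V_1|\ge c/2$. Fewer than $\gamma c$ conflicts contain a request that deviates at $x$. Hence less than a $2\gamma$ fraction of each side deviates at $x$.

Draw $L$ independent uniform pairs from $V_0\times V_1$. Let $s_i$ be the first secret, in a fixed order, on which the members of pair $i$ have different replies. Choose a member $v_i$ of each pair by an independent fair coin. Define a behaviour $B$ that ignores sessions and their contents:

$$B(x)=\begin{cases}m_{v_j}(x)&\text{if $j$ is least such that $v_j$ deviates at }x,\\ a(x)&\text{if no $v_j$ deviates at }x.\end{cases}$$

If no $v_j$ with $j\ne i$ deviates at $x$, then $B(x)=m_{v_i}(x)$.

The honest run for $v_i$ on $s_i$ is independent of the other $v_j$ and uses at most $q$ prompts. The probability that another $v_j$ deviates at one of these prompts is less than $2\gamma qL=1/8$. Outside this event, the run against $B$ with the same coins is identical. Drawing $g\sim\lambda_B$, we obtain

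$$\Pr[g(s_i)=f_{v_i}(s_i)]>1-\varepsilon-\tfrac18-\delta\ge\tfrac58 .$$

Let $\operatorname{agr}(g)$ be the fraction of indices $i$ with $g(s_i)=f_{v_i}(s_i)$. Averaging over $i$ gives $\mathbb E\max_{g\in F}\operatorname{agr}(g)>5/8$.

Now condition on the pairs. For a fixed $g$, the $L$ agreements are independent, and each has probability at most $1/2$. Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables give

$$\mathbb E\max_{g\in F}\operatorname{agr}(g)\le\frac12+\sqrt{\frac{\ln|F|}{2L}}\le\frac58,$$

a contradiction. ∎

*Proof of Theorem 4.1.* Maintain the set $V$ of requests consistent with the answers so far. While $V$ contains a conflict, ask the prompt given by Lemma 4.2. There are initially fewer than $|U|^2$ conflicts, so none remains after $\lceil(2/\gamma)\ln|U|\rceil$ calls. Select the common reply function of $V$, or a constant if $V$ is empty. On a genuine request $u$, we always have $u\in V$, so the selection is $f_u$. ∎

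A factor of order $\log|U|$ is necessary, by Checksum (§6). The bound must also depend on the replies. If a direct task has a request that returns the entire secret, then $F=Y^S$. Forwarding one answer is then an exact defence, however hard the other requests are to learn.

### 4.2 Exact defences in one session

For one session, the overhead is controlled by the attack of Example 2.2.

**Definition 4.3 (Splitting number).** A *splice* of $f_u$ is a function $g\in F\setminus\{f_u\}$ for which some $v\in U$ satisfies $g(s)\in\{f_u(s),f_v(s)\}$ for all $s$. Its *region* is $\{s:g(s)\ne f_u(s)\}$. The *splitting number* $b$ is the largest number of splices of a single $f_u$ with pairwise disjoint regions.

The number $b\ge1$ depends only on the reply functions. It is unaffected by which prompts the model understands.

**Theorem 4.4 (One session).** *If a task has an exact $q$-call defence in one session, randomised or not, then $\mathsf{san}\le bq$. For every $b\ge1$, equality holds for tasks with arbitrarily large $q$.*

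***Histories.*** A *history* is an alternating sequence of prompts and answers. It is *pending* if it ends in a prompt, and *consistent with $u$* if its answers are those of $m_u$. Let $w_s(\tau)$ be the probability that $D$, on secret $s$, issues the prompts of $\tau$ when given the answers of $\tau$. Appending an answer does not change $w_s$.

Against a behaviour that gives the answers of $\tau$, the run passes through $\tau$ with probability $w_s(\tau)$. In particular, let $Z$ be a set of histories consistent with $u$, none a prefix of another. The honest run meets $Z$ with probability $\sum_{\tau\in Z}w_s(\tau)\le1$.

*Proof of Theorem 4.4.* The sanitiser maintains the set $V$ of requests consistent with all answers received. A secret is *open* if two members of $V$ give it different replies. While some secret is open, the sanitiser performs a *pass*:

> Start with the empty history $\tau$. While some open $s$ has $w_s(\tau)>0$, choose such an $s$ and a prompt $x$ with $w_s(\tau x)>0$. Ask $x$, update $V$ with the answer $a$, and replace $\tau$ by $\tau xa$.

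The prompt exists. Otherwise $D$ would stop at $\tau$ on $s$, giving some reply with positive probability. All members of $V$ are consistent with $\tau$, so this reply would have to be correct for all of them, and $s$ would not be open. Each pass therefore makes between $1$ and $q$ calls.

Fix a genuine request $u$. We show that there are at most $b$ passes. Consider one pass, let $\tau x$ be its last pending history, and let $s$ be the secret chosen there. Just before the last answer, some $v\in V$ has $f_v(s)\ne f_u(s)$. Put

$$R=\{s' : w_{s'}(\tau x)>0\text{ and }f_v(s')\ne f_u(s')\}.$$

Every member of $R$ is open before the last answer, and hence at the start of the pass. None is open afterwards, because the pass ends. A secret never reopens, so different passes give disjoint sets $R$.

Let $B$ answer as $m_v$ at $\tau x$ and its extensions, and as $m_u$ elsewhere. Since $\tau$ is consistent with both requests, a run through $\tau x$ is an honest run for $v$. Any other run is an honest run for $u$. By exact correctness, $D^B(s')$ is $f_v(s')$ with probability $w_{s'}(\tau x)$, and $f_u(s')$ otherwise.

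By exact security, every $g$ in the support of $\lambda_B$ takes values in $\{f_u(s'),f_v(s')\}$ and equals $f_u$ outside $R$. At least one such $g$ differs from $f_u$ at $s$. Thus $R$ contains the region of a splice of $f_u$, and there are at most $b$ passes.

The sanitiser stops after at most $b$ passes on any behaviour. It selects the reply function of a member of $V$, or a constant if $V$ is empty. On a genuine request no secret is then open, so the selection is $f_u$.

For tightness, take the direct task with secrets $(j,c)\in\{1,\dots,b\}\times\{0,1\}^{2^q}$. A request is a list $u=(u_1,\dots,u_b)$ of slots, and $f_u(j,c)=c_{u_j}$. On secret $(j,c)$, the defence learns $u_j$ from $q$ invented calendars tagged $j$ and looks it up in $c$. Any behaviour determines one slot for each $j$, so this defence is exact. By (1), $\mathsf{san}\ge bq$.

A splice is $0$ when $c$ is all zeros and $1$ when $c$ is all ones, so it is some $f_v$. Choose $j$ with $v_j\ne u_j$. The region contains $(j,e_{u_j})$, where $e_i$ is the $i$th unit vector. There are only $b$ such points, so the splitting number is at most $b$. The inequality already proved shows that it equals $b$ and that $\mathsf{san}=bq$. ∎

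A large splitting number does not help a designer who must support every allow-list of requests.

**Corollary 4.5 (Allow-lists).** *Consider a yes/no task with $N$ requests whose reply functions are non-constant and pairwise neither equal nor complementary. It has a restriction to some $U'\subseteq U$ for which every exact one-session defence satisfies $q\log|A|\ge\frac16\log N-O(1)$.*

*Proof.* We may assume that $N$ is large. Suppose $g_1,g_2,g_3\in F$ differ from $f_u$ on disjoint non-empty sets. Then $f_u$ is their pointwise majority, so the triple determines $u$. No two of these four functions are equal or complementary. Hence at most $(2N)^3/6$ such configurations involve four requests, and the others, at most $4N^2$, involve three requests and a constant.

Keep each request independently with probability $N^{-2/3}/2$, and delete one request from each configuration that survives. In expectation at least $\frac5{12}N^{1/3}-\frac12$ requests remain. The restricted task has $b\le2$, so Theorem 4.4 and (1) give the bound. ∎

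### 4.3 Defences with errors

The preceding proof uses histories of arbitrarily small probability. To tolerate errors we need a quantitative relative of $b$.

**Definition 4.6 (Pinning number).** The *pinning number* $t$ is the least real number such that every $u\in U$ has a distribution $\pi_u$ on $S$ with

$$\pi_u\{s:g(s)\ne f_u(s)\}\ge 1/t\qquad\text{for all }g\in F\setminus\{f_u\}.$$

We have $1\le b\le t\le|S|$. Also, $t$ is at least the number of values taken by any $f_u$, because each value can be changed separately within $F$. The next theorem is therefore most useful for short replies.

**Lemma 4.7 (Pinning).** *Let $D$ have security error $\delta$. For a behaviour $B$ and a request $u$, put $e(s)=\Pr[D^B(s)\ne f_u(s)]$. Then $e(s)\le t(\mathbb E_{\pi_u}e+\delta)+\delta$ for every $s$.*

*Proof.* Let $\rho=\lambda_B(F\setminus\{f_u\})$. Averaging the security condition over $\pi_u$ gives $\rho/t\le\mathbb E_{\pi_u}e+\delta$. Applying it at $s$ gives $e(s)\le\rho+\delta$. ∎

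**Theorem 4.8 (One session, with errors).** *Suppose a task has a $q$-call $(\varepsilon,\delta)$-defence in one session, with $t(\varepsilon+\delta)\le1/20$. For every distribution $\pi$ on $S$ and every $\eta\in(0,1/2]$, there is a randomised sanitiser with*

$$O\!\left(\frac{qt}{\eta}\log\frac1\eta\right)$$

*calls that selects a genuine reply function. On each genuine request its reply is wrong with probability at most $\eta$, over its coins and an independent $s\sim\pi$.*

*Proof.* Put $K=20t$ and $M=40K/\eta$, and write $w_\pi=\mathbb E_{s\sim\pi}w_s$. A history $\tau$ *exposes* $s$ if $w_s(\tau)>Mw_\pi(\tau)$. The first exposing history of a run, if there is one, is pending.

Fix a genuine request $u$ and an answer $a_0$. Let $B_s$ answer honestly until the first history that exposes $s$, and answer $a_0$ there and ever after. Let $p_s\in\mathbb R^Y$ be the law of $D^{B_s}(s)$.

*Step 1: answers after exposure are not needed.* We claim that

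$$p_s(f_u(s))\ge 3/4\quad\text{for all $s$ outside a set of $\pi$-measure at most }\eta/4. \tag{2}$$

Let $Z_s$ be the set of minimal histories that are consistent with $u$ and expose $s$. Let $Z'_s$ contain those $\tau\in Z_s$ with $w_{\pi_u}(\tau)\le w_s(\tau)/K$. Let $B'_s$ switch to $a_0$ on reaching $Z'_s$ and otherwise be honest.

An honest run on a secret drawn from $\pi_u$ meets $Z'_s$ with probability

$$\sum_{\tau\in Z'_s}w_{\pi_u}(\tau)\le\frac1K\sum_{\tau\in Z'_s}w_s(\tau)\le\frac1K.$$

So the average error of $D^{B'_s}$ under $\pi_u$ is at most $\varepsilon+1/K$. By Lemma 4.7,

$$\Pr[D^{B'_s}(s)\ne f_u(s)]\le t(\varepsilon+\delta)+t/K+\delta\le 3/20 .$$

Every $\tau\in Z_s\setminus Z'_s$ satisfies $w_\pi(\tau)<(K/M)w_{\pi_u}(\tau)$. Let $Z$ be the set of minimal histories consistent with $u$ that satisfy this inequality. It does not depend on $s$. If $z(s)$ is the probability that the honest run on $s$ meets $Z$, then

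$$\mathbb E_\pi z=\sum_{\tau\in Z}w_\pi(\tau)\le K/M=\eta/40 .$$

By Markov's inequality, $z(s)\le1/10$ outside a set of measure at most $\eta/4$. With the same coins, the runs on $s$ against $B_s$ and $B'_s$ coincide unless the honest run meets $Z$. This proves (2).

*Step 2: estimating $p_s$ from a decoy.* Let $\tau$ be a non-pending history none of whose prefixes, including itself, exposes $s$. Define $c_s(\tau)\in\mathbb R^Y$ by running $D$ on $s$ with the answers of $\tau$ followed by $a_0$'s. Its $y$-entry is the probability that $D$ produces $\tau$, next either stops or issues a prompt that exposes $s$, and finally replies $y$. Put $c_s(\tau)=0$ for all other histories. These vectors do not depend on $u$.

Below, sums range over non-pending histories consistent with $u$, and $\tau'\sqsupseteq\tau$ means that $\tau'$ extends or equals $\tau$. Classifying runs against $B_s$ by where they stop or are first exposed gives

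$$\sum_\tau c_s(\tau)=p_s,\qquad \sum_{\tau'\sqsupseteq\tau}\|c_s(\tau')\|_1\le Mw_\pi(\tau). \tag{3}$$

Indeed, the second sum is zero if a prefix of $\tau$ exposes $s$. Otherwise it is at most $w_s(\tau)\le Mw_\pi(\tau)$. In particular, histories with $w_\pi(\tau)=0$ contribute nothing and can be omitted.

Run $D$ on a decoy secret drawn from $\pi$. Let $\tau_0,\tau_1,\dots$ be the non-pending histories of this run, and set

$$P_s=\sum_i\frac{c_s(\tau_i)}{w_\pi(\tau_i)}.$$

The run passes through $\tau$ with probability $w_\pi(\tau)$, so $\mathbb EP_s=p_s$. It passes through both $\tau$ and $\tau'\sqsupseteq\tau$ with probability $w_\pi(\tau')$. Hence, by (3),

$$\mathbb E\|P_s\|_2^2\le\mathbb E\|P_s\|_1^2\le 2\sum_\tau\frac{\|c_s(\tau)\|_1}{w_\pi(\tau)}\sum_{\tau'\sqsupseteq\tau}\|c_s(\tau')\|_1\le 2M .$$

*Step 3: selecting a request.* Average $P_s$ over $\lceil128M\rceil$ independent decoy runs. By Chebyshev's inequality, the average is at Euclidean distance less than $1/4$ from $p_s$ with probability at least $3/4$. If $s$ satisfies (2), its largest entry is then at $f_u(s)$.

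Repeat this $\lceil8\ln(4/\eta)\rceil$ times, and let $h(s)$ be the most frequent position of the largest entry. For $s$ satisfying (2), Hoeffding's inequality gives $\Pr[h(s)\ne f_u(s)]\le\eta/4$.

The same decoy runs define $h(s)$ for every $s$, so the real secret has not been used. We have $\mathbb E\,\pi\{h\ne f_u\}\le\eta/2$. Select a function $f_v$ that minimises $\pi\{f_v\ne h\}$. The triangle inequality gives $\pi\{f_v\ne f_u\}\le2\pi\{h\ne f_u\}$, whose expectation is at most $\eta$. Each decoy run takes at most $q$ calls and $M=800t/\eta$, which gives the stated cost. ∎

### 4.4 Rehearsal

The sanitisers above compute with the whole task. A deterministic defence can be made blind using only its code and a sampler of decoys.

To *rehearse* $D$, run it on $d$ independent decoys from $\pi$ and record the first answer received at each pending history. Then run it on the real secret without the model. Supply recorded answers where they exist, and a fixed answer $a_0$ elsewhere.

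**Theorem 4.9 (Rehearsal).** *Let $D$ be an exact deterministic $q$-call defence in one session. Its rehearsal is a sanitiser that makes at most $dq$ calls and runs $D$ a total of $d+1$ times. On each genuine request and an independent $s\sim\pi$, it errs with probability at most $\min(t,\log|F|)/(d+1)$.*

*Proof.* The table of answers is a behaviour $B$ chosen without the secret. The reply is $D^B(s)$, and $D^B\in F$ because $D$ is exact and deterministic. So rehearsal is a sanitiser.

Fix $u$. A pending history of the honest run on $s$ is *live* if some behaviour that gives its answers makes $D$ reply differently from $f_u(s)$. Let $\tau(s)$ be the last live history. If there is none, every behaviour gives the correct reply. If $\tau(s)$ occurs in a decoy run, the table answers honestly up to and including $\tau(s)$, and no later answer can spoil the reply.

Among the $d+1$ sampled secrets, call $s$ *uncovered* if $\tau(s)$ exists and occurs in none of the other $d$ honest runs. Let $s_1,\dots,s_r$ be the uncovered secrets. No $\tau(s_i)$ is a prefix of another. Let $B_i$ witness that $\tau(s_i)$ is live.

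For $I\subseteq\{1,\dots,r\}$, let $B_I$ follow $B_i$ from $\tau(s_i)$ onwards for each $i\in I$, and be honest elsewhere. The function $D^{B_I}\in F$ differs from $f_u$ at $s_i$ exactly when $i\in I$. Thus $2^r\le|F|$.

Moreover, $D^{B_{\{i\}}}$ differs from $f_u$ only on secrets whose honest run contains $\tau(s_i)$. These sets are disjoint, and each has $\pi_u$-measure at least $1/t$, so $r\le t$. By symmetry, the real secret is uncovered with probability $\mathbb E r/(d+1)$. ∎

## 5 Isolated Sessions

The attacks of §4.2–§4.4 use the model's memory of the whole exchange. We now show that withholding this memory can make a defence much cheaper than learning the request.

A task is *interrogable* if, for every $x\in\{\pm1\}^U$, some prompt has honest answer $x_u$ on request $u$. We call that prompt the *question* $x$, and read any answer other than $-1$ as $+1$. The direct Calendar task is interrogable, since an invented calendar is exactly such a question.

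**Theorem 5.1 (Two sessions).** *Let $\ell=\lceil\log|Y|\rceil$ and $0<\delta<1$. Every interrogable task has a $(0,\delta)$-defence with two sessions and $O(\ell^2/\delta)$ calls, each answered by one bit.*

The defence masks the secret as in Example 2.3, and tests that the answers follow a single request. A *not-all-equal triple* consists of three vectors in $\{\pm1\}^U$ whose entries at each coordinate are drawn independently and uniformly from the six non-constant sign patterns. Each vector on its own is uniform. We use the robust form of Arrow's theorem, due to Kalai [20] and Friedgut, Kalai and Naor [15]; see [27, §2.5].

**Theorem 5.2 ([15, 20]).** *There is an absolute constant $C$ with the following property. If $h:\{\pm1\}^U\to\{\pm1\}$ is constant on a not-all-equal triple with probability at most $\rho$, then there are $v\in U$ and $\sigma\in\{\pm1\}$ with $\Pr_x[h(x)\ne\sigma x_v]\le C\rho$ for uniform $x$.*

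*Proof of Theorem 5.1.* Encode replies by $\ell$ signs and fix a default reply $y_0$. Given $s$, define $r^j\in\{\pm1\}^U$ by letting $r^j_u$ be the $j$th sign of $f_u(s)$.

*The defence.* Every round draws $\ell$ independent not-all-equal triples $(x^{j,1},x^{j,2},x^{j,3})$. It puts all $3\ell$ questions to session 1 and receives answers $a^{j,k}$. There are two kinds of round.

- A *test round* tosses a coin. On heads, it asks session 2 one uniformly chosen $x^{j,k}$. On tails, it asks $x^{1,1},\dots,x^{\ell,1}$. The test fails if session 1 gives three equal answers to a triple, or if an answer of session 2 differs from the corresponding answer of session 1.
- The *final round* asks session 2 the coordinatewise products $x^{j,1}r^j$ and receives answers $\beta^j$. It outputs the reply encoded by $(a^{j,1}\beta^j)_{j\le\ell}$, or $y_0$ if this encodes no reply.

The defence draws $J$ uniformly from $\{1,\dots,T\}$, where $T$ is chosen below. It runs $J-1$ test rounds and then the final round. If a test fails, it stops and replies $y_0$.

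Honest answers pass every test and give $a^{j,1}\beta^j=r^j_u$. So the correctness error is zero.

*One round.* Fix a behaviour and the contents of both sessions after some successful tests. Let $\rho$ be the probability that one more test would fail. Let $h(x)$ be session 2's answer if its next question is $x$. The heads branch gives

$$\sum_{j,k}\Pr[a^{j,k}\ne h(x^{j,k})]\le6\ell\rho .$$

For some $j$, the three terms sum to at most $6\rho$. So $h$ is constant on the $j$th triple with probability at most $7\rho$. Theorem 5.2 supplies $v$ and $\sigma$ with $\Pr_x[h(x)\ne\sigma x_v]\le7C\rho$. They depend only on the behaviour and the sessions' contents.

Put $\kappa=(6+7C)\ell\rho$. By a union bound, $a^{j,1}=\sigma x^{j,1}_v$ for all $j$, except with probability $\kappa$. By the tails branch, session 2 answers $\ell$ independent uniform questions $z^j$ by $\sigma z^j_v$, except with probability $\kappa+2\rho$.

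Whatever $s$ is, session 2's questions in the final round are independent and uniform. Its answers depend only on those questions and its own past. So a final round played now outputs $f_v(s)$, except with probability

$$2\kappa+2\rho\le C'\ell\rho,\qquad C'=14(1+C).$$

*All rounds.* Define $\lambda_B$ by drawing $J$ and running the $J-1$ tests, which do not use the secret. Select the constant $y_0$ if a test fails, and otherwise the function $f_v$ just described.

Let $\rho_i$ be the conditional failure probability of test $i$. For every $s$, the simulated and real replies can be coupled to differ with probability at most

$$\frac{C'\ell}{T}\sum_{i=1}^T\mathbb E\big[\mathbf 1\{\text{the first $i-1$ tests pass}\}\,\rho_i\big]\le\frac{C'\ell}{T}.$$

The inequality holds because the $i$th summand is the probability that, in a sequence of $T$ tests, the first failure is at test $i$. Take $T=\lceil C'\ell/\delta\rceil$. Each round makes at most $4\ell$ calls. ∎

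Each question has $|U|$ entries. For Calendar this is the size of the secret, but in general it is exponential in the length of a request. The theorem saves calls and answer bits, and makes no claim about prompt length.

Isolation gives no such saving to exact deterministic defences when $t$ is bounded.

**Proposition 5.3.** *If a task with $N$ distinct reply functions has an exact deterministic $q$-call defence, using any number of sessions, then $q\log|A|\ge(\log N)/t$.*

*Proof.* Consider behaviours $B\in A^X$ that ignore sessions and their contents. Let $W_u=\{B:D^B=f_u\}$, which contains $m_u$. Suppose that changing the answer at $x$ takes some $B\in W_u$ out of $W_u$. The new reply function is in $F$, and differs from $f_u$ only on secrets whose run against $B$ asks $x$. These secrets have $\pi_u$-measure at least $1/t$. So each $B\in W_u$ has at most $tq$ such prompts.

Suppose that every point of a non-empty $W\subseteq A^X$ has at least $r$ coordinates, each of which can be changed arbitrarily without leaving $W$. Then $|W|\ge|A|^r$. To see this, slice along such a coordinate of one point. All $|A|$ slices are non-empty and have the property for $r-1$, so induction applies.

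Hence $|W_u|\ge|A|^{|X|-tq}$. The sets for distinct reply functions are disjoint, so $N\le|A|^{tq}$. ∎

## 6 Case Studies

Table 1 gives the costs for three direct yes/no tasks.

| Task | $\mathsf{san}$ | One session, exact | One session, $\varepsilon+\delta\le\frac1{40}$ | Several sessions |
|---|---|---|---|---|
| Calendar, $N$ slots | $\lceil\log N\rceil$ | $\lceil\log N\rceil$ | $\Theta(\log N)$ | $O(1/\delta)$, with $\varepsilon=0$ |
| Checksum, $n$ bits | $n$ | $n$ | $\Theta(n)$ | at most $2$, exact |
| Credential Gate, $N$ values | $N-1$ | $N-1$ | $\Omega(N/\log N)$ | $\Omega(N/\log N)$ if $\varepsilon+\delta\le\frac14$ |

*Table 1. Number of model calls.*

***Calendar and record lookup.*** Let $S=Y^N$ and $f_u(s)=s_u$, so that Calendar is the case $|Y|=2$. Evaluating a splice $\varphi\circ f_v$ on constant tables shows that $\varphi$ is the identity. Fix a table that has one value at $u$ and another everywhere else. It lies in the region of every splice of $f_u$, so $b=1$.

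Thus exact one-session defences and sanitisers have the same optimal cost, for records of any length and any set of prompts. For direct Calendar, Example 2.1 and (1) give $\mathsf{san}=\lceil\log N\rceil$. Theorem 5.1 gives the last column.

***Checksum.*** Here $f_u(s)=(-1)^{u\cdot s}$ for $u,s\in\mathbb F_2^n$, and $F=\{\pm f_u\}$. A splice is $+1$ at zero, so it is some $f_v$, and its region is the complement of a hyperplane. Any two such complements intersect, so $b=1$. Asking the unit vectors and applying (1) gives $\mathsf{san}=n$.

In Example 2.3, let the sessions answer by functions $h_1$ and $h_2$. Fourier expansion gives

$$\mathbb E_r[h_1(r)h_2(s\oplus r)]=\sum_u\hat h_1(u)\hat h_2(u)f_u(s).$$

By Cauchy–Schwarz and Parseval, the absolute values of the coefficients sum to at most $1$. Give each signed $f_u$ the corresponding weight, and divide the remainder equally between the two constants. This distribution has the same mean as the reply at every $s$. Replies are signs, so it has the same law, and the defence is exact.

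***Lower bounds with errors.*** In both Calendar and Checksum, distinct members of $F$ differ on at least half of the secrets, so $t\le2$. Apply Theorem 4.8 with uniform $\pi$ and $\eta=1/4$. The resulting sanitiser makes $Q=O(q)$ calls and identifies each request with probability at least $1/2$. With its coins fixed it has at most $|A|^Q$ outcomes, so $|A|^Q\ge|U|/2$. Therefore

$$q\log|A|=\Omega(\log|U|).$$

This holds whatever prompts the model understands. Up to a constant factor, a one-session defence must be prepared to read as many bits as it takes to name the request.

***Credential Gate.*** Let $S=U=\{1,\dots,N\}$ with $N\ge4$, and let $f_u(s)=1$ if $s=u$ and $0$ otherwise. This is the guessing example of [11] and the comparison step of the support desk in [12]. A splice of $f_u$ is either the zero function or another $f_v$. Its region contains $u$, so $b=1$.

If the model can only say whether the message matches a supplied credential, then $\mathsf{san}=N-1$, since each negative answer removes at most one candidate. A negative first answer leaves a $1-2/N$ fraction of the conflicts. Lemma 4.2 therefore gives $q\ge N/(32L)=\Omega(N/\log N)$, even with errors and isolation.

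If the task is instead interrogable with one-bit answers, the optimal exact one-session cost is $\lceil\log N\rceil$. It is achieved by extracting the claimed credential and comparing in trusted code. The repair of [12] is thus optimal among these defences.

## 7 Related Work

***Relative security.*** The criterion and the question come from Dongol [11], building on [13]. The closest agent result is [12, Proposition 5], which characterises the models under which one fixed credential-checking plan is relatively robust, and so justifies blind extraction for that plan. Our theorems range over all defences for a task. We know of no earlier general conversion of prompt-injection defences into sanitisers.

***Defences and impossibility results.*** Blind extraction is an established design, close to the action-selector pattern [3] and to typed quarantined queries [8, 9]. DP-Bits [23] budgets, in bits, the influence of untrusted documents on a planner. Our bounds concern how many answer bits correctness and confidentiality require. Abdelnabi and Bagdasarian [1] derive a security–utility trade-off from situations that a defence cannot distinguish, and Bhatt et al. [4] prove limitations of continuous wrappers. Our defences may interrogate the model adaptively and need not be continuous.

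***Untrusted black boxes.*** Repeated execution is a known way to enforce information-flow policies [10, 25]. A defence resembles a local filter [28], a tool that Jha and Raskhodnikova [19] applied to untrusted queries on private data. Linder et al. [22] give upper and lower bounds for related wrappers that enforce differential privacy. Our target is simulation by one member of an arbitrary request class. Masking inputs across non-communicating parties comes from program checking and private information retrieval [5–7]. Theorem 5.1 combines that idea with Kalai's test and a standard random stopping argument.

***Proof ideas.*** The greedy learner in Theorem 4.1 is standard [29], and counting conflicting pairs follows [17]. The new step is Lemma 4.2, which obtains an informative prompt from security. The numbers $b$ and $t$ are analogues of block sensitivity [26] and of a fractional teaching dimension [16]. Step 1 of Theorem 4.8 adapts the smoothing argument of Katz and Trevisan [21] to interactive histories. Attacks that change strategy at a chosen set of histories also appear in lower bounds for secure computation [24].

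## 8 Conclusion

For black-box agents with one request and one reply, keeping the secret away from the model that reads untrusted content is a normal form with bounded overhead. For yes/no tasks the overhead is at most quadratic in the request length. For exact one-session defences it is at most the splitting number, so there is none for lookups and credential checks. Randomised defences with isolated sessions can do better, by a factor proportional to the request length.

We have not closed the gap between that linear saving and the quadratic bound of Theorem 4.1. It also remains open whether randomised defences can be made blind efficiently, and how the theorems extend to an attacker who sends further messages after seeing replies.
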